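\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\cost}{\mathrm{cost}}
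\newcommand{\bal}{\mathrm{bal}}
\newcommand{\tail}{\mathrm{tail}}

\title{Pauli error estimation beyond $\ell_\infty$:\\ sharp exponents without entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flammia and O'Donnell showed that the Pauli error rates of an $n$-qubit channel can be learned to $\ell_\infty$ error~$\eps$ from $O(1/\eps^2)\log(n/\eps)$ unentangled probes. We show that $O(1/\eps^2)$ such probes give error~$\eps$ in the stronger $\ell_{q_*}$ norm, where $q_*=\ln 16/\ln(8/5)=5.899\ldots$, and that $q_*$ cannot be replaced by any smaller number.

More generally, we determine the exponent of $1/\eps$ in the sample complexity for every $\ell_q$ norm with $q>1$. It is $\max\{2,\frac{q}{q-1}\log_4 10\}$. For $\ell_2$ this lowers the known exponent from $4$ to $\log_2 10\approx 3.32$. For Pauli channels with $k$ nonzero rates in unknown locations, the cost of learning in diamond norm drops from $\wt O(k^2/\eps^2)$ to $O(k^{\log_4 10}/\eps^2)$, again with the optimal exponent. The algorithm is nonadaptive and efficient, and its sample complexity does not depend on~$n$. When the total error probability is at most~$\eta$, it reaches $\ell_{q_*}$ error $\eps\eta$ with $O(\frac{1}{\eps^2\eta})$ probes.
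\end{abstract}

\section{Introduction}\label{sec:intro}

Noise in a quantum device is commonly described by a \emph{Pauli channel}
\[
  \rho\mapsto\sum_{C\in\{0,1,2,3\}^n}p(C)\,\sigma_C\rho\sigma_C^\dagger ,
\]
where the probability distribution $p$ lists the \emph{Pauli error rates}. An arbitrary channel also has Pauli error rates, namely those of the Pauli channel it becomes under randomized compiling~\cite{WE16}. We want to estimate $p$ using only single-qubit state preparations and measurements.

Flammia and O'Donnell~\cite[Thm.~1]{FO21} achieved $\|\wh p-p\|_\infty\le\eps$ with confidence $1-\delta$ from $O(1/\eps^2)\log(\frac{n}{\eps\delta})$ uses of the channel. An $\ell_\infty$ guarantee, however, allows every rate below~$\eps$ to be reported as zero, even if such rates carry all of the noise. The $\ell_q$ norms with finite~$q$ add up these errors. A learner with entangled ancillas can sample from~$p$ directly, and so attains the rate $O(1/\eps^2)$ for all $q\ge2$. Without entanglement, interpolating the $\ell_\infty$ bound gives only $\wt O(\eps^{-2q/(q-1)})$, which is polynomially worse for every finite~$q$. (The notation $\wt O$ hides logarithmic factors, including $\log n$.)

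We show that the rate $O(1/\eps^2)$ persists down to a finite critical value of~$q$, and we find that value. Define
\[
  q_*=\frac{\ln16}{\ln(8/5)}=5.8990\ldots,\qquad \kappa=\log_4 10=2-\frac{2}{q_*}=1.6609\ldots
\]

\begin{theorem}\label{thm:main}
Let $0<\eps<1$ and $0<\delta\le\frac12$. There is an algorithm that, for any $n$-qubit channel with Pauli error rates~$p$, behaves as follows.
\begin{itemize}
\item It uses the channel $m=O(1/\eps^2)\cdot\log(1/\delta)$ times.
\item In each use, every qubit is prepared in an eigenstate of a Pauli operator and is then measured in the eigenbasis of that operator. All settings are chosen before any outcome is seen.
\item Its classical post-processing takes time $n\cdot\mathrm{poly}(m)$.
\item It returns a nonnegative vector $\wh p$ of total mass at most~$1$, given as a list of $O(\eps^{-2/\kappa})$ nonzero entries.
\end{itemize}
With probability at least $1-\delta$,
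\[
  \|\wh p-p\|_{q_*}\le\eps .
\]
\end{theorem}

Since $\|\cdot\|_\infty\le\|\cdot\|_{q_*}$, this strengthens the guarantee of~\cite{FO21} while using fewer samples. The sample complexity is optimal up to a constant factor, because estimating the bias of one coin already takes $\Omega(1/\eps^2)\log(1/\delta)$ samples. In other norms the saving is polynomial. Write
\[
  \alpha(q)=\max\Bigl\{2,\ \kappa\cdot\frac{q}{q-1}\Bigr\},
\]
so that $\alpha(q)=2$ exactly when $q\ge q_*$. Let $\tail_k(p)$ be the mass of $p$ outside its $k$ largest entries.

\begin{corollary}\label{cor:norms}
With the same preparations and measurements, each of the following can be achieved with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For fixed $1<q\le\infty$, error $\|\wh p-p\|_q\le\eps$ from $O(\eps^{-\alpha(q)})\log(1/\delta)$ channel uses.
\item[(b)] For any $k\ge1$, a probability distribution $\wh p$ with $\|\wh p-p\|_1\le\eps+2\,\tail_k(p)$ from $O(k^{\kappa}/\eps^2)\log(1/\delta)$ channel uses.
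\end{enumerate}
\end{corollary}

The diamond distance between Pauli channels is the $\ell_1$ distance between their rates, so (b) learns sparse Pauli channels in diamond norm. For constant~$\delta$ the bounds compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
Error $\eps$ in & From \cite{FO21} & This paper\\ \hline
$\ell_\infty$ & $O(\eps^{-2}\log(n/\eps))$ & $O(\eps^{-2})$\\
$\ell_6$ & $\wt O(\eps^{-2.4})$ & $O(\eps^{-2})$\\
$\ell_2$ & $\wt O(\eps^{-4})$ & $O(\eps^{-3.3219\ldots})$\\
$\ell_1$, with $k$ nonzero rates & $\wt O(k^2/\eps^2)$ & $O(k^{1.6609\ldots}/\eps^2)$
\end{tabular}
\end{center}

All of these exponents are optimal, even among a much wider class of algorithms. A \emph{product experiment} sends an arbitrary $n$-qubit product state through the channel once. It then applies a finite POVM whose elements are tensor products of positive semidefinite one-qubit operators. This includes measuring the qubits one at a time in adaptively chosen bases.

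\begin{theorem}\label{thm:lower}
Consider an algorithm that makes $m$ adaptively chosen product experiments on an $n$-qubit Pauli channel and must succeed with probability at least~$0.9$.
\begin{enumerate}
\item[(a)] Fix $1<q<q_*$. If $\eps$ is sufficiently small and $n\ge\frac{q}{q-1}\log_4(1/\eps)$, then $\ell_q$ error $\eps$ requires
\[
  m=\Omega\bigl(\eps^{-\alpha(q)}\,(\log(1/\eps))^{1-\alpha(q)/2}\bigr).
\]
\item[(b)] If $4\le k\le4^n$ and $\eps\le1/(100\sqrt{\log_4k})$, then $\ell_1$ error $\eps$ on channels with at most $k$ nonzero rates requires $m=\Omega(k^\kappa/\eps^2)$.
\end{enumerate}
\end{theorem}

Thus $O(1/\eps^2)$ product experiments suffice for $\ell_q$ error~$\eps$, uniformly in~$n$, if and only if $q\ge q_*$.

For a channel close to the identity, one wants an error that is small relative to the total noise. Here too we can strengthen the norm and remove the logarithm in the corresponding result~\cite[Thm.~2]{FO21}.

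\begin{theorem}\label{thm:mult}
Suppose the algorithm of Theorem~\ref{thm:main} is also given $0<\eta\le1$ with $1-p(0^n)\le\eta$. Then it can guarantee $\|\wh p-p\|_{q_*}\le\eps\eta$ with $m=O(\frac1{\eps^2\eta})\log(1/\delta)$, its other properties being unchanged.
\end{theorem}

Theorem~\ref{thm:main} is the case $\eta=1$. The need to know $\eta$ is removed in \S\ref{sec:unknown}.

\subsection{Techniques}

The algorithm of~\cite{FO21} estimates $p(B)$ by averaging a product of $n$ one-qubit functions. The product is bounded by~$1$, which is enough for $\ell_\infty$. For $\ell_q$ we need the $(q/2)$th powers of the variances to have a bounded \emph{sum} over~$B$. That fails even for the identity channel, where each of the $3n$ strings of weight one gets variance~$\frac12$.

The one-qubit functions are not unique. For every guess at the distribution of the error on a qubit there is an unbiased choice, and a good guess gives small variance. We arrange the strings~$B$ in a prefix tree and make a separate guess at each node. The right guess is the distribution of the next error symbol after $p$ is reweighted by the square of the product accumulated so far.

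With this guess, the second moments $V$ at a node~$\beta$ and at its four children satisfy
\[
  \sum_{b}V_{\beta b}^{q_*/2}\le V_\beta^{q_*/2}.
\]
This follows from a sharp inequality for distributions on four points (Lemma~\ref{lem:key}). Summing over the tree gives $\sum_BV_B^{q_*/2}\le1$ for every $n$ and every~$p$, however correlated.

The guesses depend on $p$ and must be learned, and their errors could build up along paths of length~$n$. We prevent this by rounding nearly deterministic guesses to point masses, which preserves the inequality exactly. Every other guess lowers the second moment by a constant factor. After $O(\log(1/\eps))$ of those, the second moment is small enough that no more guesses are needed.

\subsection{Previous and related work}\label{sec:prev}

The closest work is~\cite{FO21}, which connected the problem to Population Recovery~\cite{DRWY12}. We use its probes, its estimator as our default choice, and its reduction from general channels to Pauli channels. Its multiplicative-error algorithm subtracts a mean-zero term to cancel the variance caused by the outcome~$0^n$. Our estimators make a subtraction of this kind at every node of a tree. O'Donnell and Sharma~\cite{OS25} extended~\cite{FO21} in another direction, to $\ell_\infty$ estimation under depolarizing preparation and measurement errors.

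Flammia and Wallman~\cite{FW20} obtain $\ell_2$ guarantees from $\wt O(2^n/\eps^2)$ measurements, using stabilizer states that may be entangled. Harper, Yu and Flammia~\cite{HYF21} treat sparse channels whose support is random. With entangled ancillas, Trinh and Yu~\cite{TY25} settled all $\ell_q$ norms by reducing to Waggoner's classical bounds~\cite{Wag15}. The exponent in that model is $\max\{2,\frac q{q-1}\}$, so the price of using product experiments is the factor $\kappa$ in~$\alpha(q)$. Lower bounds without ancillas are known for the diamond norm~\cite{FOF23} and for the channel eigenvalues~\cite{COZ23}.

Several of our ingredients have precedents. The freedom to choose among unbiased estimators for an overcomplete measurement, and the best choice for a known state, are studied in~\cite{DP07,ILP23}. Data-driven choices appear in~\cite{FDTT24,MKCG24}, and Crupi, Cirac and Baccari~\cite{CCB25} optimize product estimators for low-weight noise. What we add is the dependence on the prefix and the resulting bound for arbitrary~$p$. Our first step builds a candidate list from separate $X$-basis and $Z$-basis experiments. This is the idea of the displacement sieve that Zhou and Gong~\cite{ZG26} use for Hamiltonian learning.

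The number $10$ also governs state tomography with single-qubit measurements~\cite{Yu20,ADLY25}. Our lower bound adapts to channels the idea of Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY25} that a hard instance should be concentrated on Pauli operators of unusually high weight.

\section{Notation}

\begin{notation}
Let $\Sigma=\{0,1,2,3\}$ index the Pauli matrices $I,X,Y,Z$, and put $\sigma_A=\bigotimes_j\sigma_{A_j}$ for $A\in\Sigma^n$. The weight $|A|$ is the number of nonzero coordinates. As in~\cite{FO21}, $a\oplus b$ is defined by $\sigma_a\sigma_b\propto\sigma_{a\oplus b}$, and $a\star b$ is $0$ if $\sigma_a,\sigma_b$ commute and $1$ otherwise. Both operations act coordinatewise on strings.

The functions $\chi_a(b)=(-1)^{a\star b}$ are the four characters of $(\Sigma,\oplus)$, and we write $\chi_A(B)=\prod_j\chi_{A_j}(B_j)$. For $a\ne0$ we have $\chi_a(c)=\chi_a(b)$ exactly when $c\in\{b,b\oplus a\}$.
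\end{notation}

\begin{notation}
For a distribution $\pi$ on $\Sigma$, let $\lambda_\pi(a)=\sum_c\pi(c)\chi_a(c)$. Fourier inversion and Parseval's identity give
\begin{equation}\label{eq:fourier}
  \sum_{a=1}^3\chi_a(b)\lambda_\pi(a)=4\pi(b)-1,\qquad \sum_{a=1}^3\lambda_\pi(a)^2=4\|\pi\|_2^2-1 .
\end{equation}
The point mass at $d$ is $e_d$. We write $x_+=\max\{x,0\}$ and use boldface for random variables. Throughout, $s=q_*/2$, so that $2<s<3$ and $(8/5)^s=4$.
\end{notation}

\begin{fact}
Let $\bX$ have variance at most $v$ and satisfy $|\bX-\E\bX|\le U$. Let $\bD$ be the mean of $m$ independent copies of $\bX$, minus $\E\bX$. Bernstein's inequality and Rosenthal's inequality~\cite{Ros70} give, for an absolute constant $K_0$,
\begin{align}
  \Pr[|\bD|>t]&\le2\exp\Bigl(-\frac{mt^2}{2v+2Ut/3}\Bigr),\label{eq:bern}\\
  \E|\bD|^{2s}&\le K_0\Bigl(\frac{v^s}{m^s}+\frac{U^{2s-2}v}{m^{2s-1}}\Bigr)=K_0\Bigl(\frac vm\Bigr)^s\Bigl(1+\Bigl(\frac{U^2}{mv}\Bigr)^{s-1}\Bigr).\label{eq:ros}
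\end{align}
\end{fact}

\section{Estimators for a Pauli channel}\label{sec:est}

Until \S\ref{sec:ext} we assume that the unknown channel is a Pauli channel.

\begin{definition}
To \emph{probe} with $A\in\{1,2,3\}^n$, prepare qubit $j$ in the $+1$ eigenstate of $\sigma_{A_j}$, apply the channel, and measure $\sigma_{A_j}$ on qubit~$j$, for all~$j$. Record the outcomes as $(-1)^{R_j}$ with $R_j\in\{0,1\}$. If the channel applied $\sigma_C$, then the \emph{readout} is $R=A\star C$. A \emph{random probe} uses a uniformly random~$\bA$. It yields $(\bA,\bR)=(\bA,\bA\star\bC)$, where $\bC\sim p$ is independent of~$\bA$.
\end{definition}

\subsection{One qubit}

\begin{definition}
For a distribution $\pi$ on $\Sigma$, called the \emph{guess}, and for $b\in\Sigma$, define a function of $a\in\{1,2,3\}$ and $r\in\{0,1\}$ by
\begin{align}
  g^\pi_b(a,r)&=\pi(b)+\tfrac34\chi_a(b)\bigl((-1)^r-\lambda_\pi(a)\bigr)\label{eq:g}\\
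  &=\tfrac32\ind[r=a\star b]-\tfrac12\pi(b)-\tfrac32\pi(b\oplus a).\label{eq:g2}
\end{align}
\end{definition}

The two forms agree because $\chi_a(b)\lambda_\pi(a)=2\pi(b)+2\pi(b\oplus a)-1$. If $\pi$ is uniform, or if $\pi=e_b$, then $g_b^\pi$ equals
\[
  h_b(a,r)=\tfrac32\ind[r=a\star b]-\tfrac12\in\{1,-\tfrac12\}.
\]
This is the factor used in~\cite{FO21}, and we call it the \emph{standard factor}.

For a second distribution $\mu$ on $\Sigma$, let $\bc\sim\mu$, let $\ba\in\{1,2,3\}$ be uniform and independent of~$\bc$, and put
\[
  M_b(\mu,\pi)=\E\bigl[g_b^\pi(\ba,\ba\star\bc)^2\bigr],\qquad v_\mu(b)=\mu(b)^2+\tfrac34\bigl(1-\|\mu\|_2^2\bigr).
\]

\begin{lemma}\label{lem:one}
For all distributions $\pi,\mu$ and all $b,c\in\Sigma$:
\begin{enumerate}
\item[(i)] $\E[g_b^\pi(\ba,\ba\star c)]=\ind[b=c]$.
\item[(ii)] $|g_b^\pi|\le(3-\pi(b))/2$.
\item[(iii)] $v_\mu(b)\le M_b(\mu,\pi)\le v_\mu(b)+\frac34\|\pi-\mu\|_2^2$.
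\item[(iv)] $M_b(\mu,e_b)=(1+\mu(b))/2$, and $M_b(\mu,e_d)=\frac32(1-\mu(d))$ for $d\ne b$.
\end{enumerate}
In particular, $v_\mu(b)\le(1+\mu(b))/2$.
\end{lemma}

\begin{proof}
For (i), apply \eqref{eq:fourier} to $e_c$ and to $\pi$. The average of \eqref{eq:g} is then
\[
  \pi(b)+\tfrac14\bigl(4\cdot\ind[b=c]-1\bigr)-\tfrac14\bigl(4\pi(b)-1\bigr)=\ind[b=c].
\]
Part (ii) follows from \eqref{eq:g2} and $0\le\pi(b\oplus a)\le1-\pi(b)$.

For (iii), condition on $\ba=a$. The conditional variance is $\frac9{16}(1-\lambda_\mu(a)^2)$, whose average over $a$ is $\frac34(1-\|\mu\|_2^2)$. The conditional mean is $\pi(b)+\frac34\chi_a(b)(\lambda_\mu(a)-\lambda_\pi(a))$. Its average over $a$ is $\mu(b)$ by~(i), and its variance over $a$ is at most
\[
  \tfrac3{16}\sum_{a=1}^3(\lambda_\mu(a)-\lambda_\pi(a))^2=\tfrac34\|\mu-\pi\|_2^2 .
\]
The second moment is the sum of the average conditional variance, $\mu(b)^2$, and this last variance.

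For (iv), the mean of $h_b(\ba,\ba\star c)^2$ is $1$ if $c=b$ and $\frac13+\frac23\cdot\frac14=\frac12$ otherwise. For $d\neq b$ we have $g_b^{e_d}(a,a\star c)=\frac34\chi_a(b)(\chi_a(c)-\chi_a(d))$. This vanishes if $c=d$. If $c\ne d$, it is $\pm\frac32$ for two values of $a$ and $0$ for the third.
\end{proof}

The next inequality determines $q_*$. It is an equality both at point masses and at the uniform distribution, where $v_\mu\equiv\frac58$.

\begin{lemma}\label{lem:key}
Every distribution $\mu$ on $\Sigma$ satisfies $\sum_{b}v_\mu(b)^s\le1$.
\end{lemma}

\begin{proof}
We use the following fact twice. Suppose $\phi'''\ge0$ on $[0,x_1]$ and $0\le x_0<x_1$. Let $Q$ be the quadratic that matches $\phi$ and $\phi'$ at $x_0$ and matches $\phi$ at $x_1$. Then $\phi\le Q$ on $[0,x_1]$, because the Hermite remainder formula gives $\phi(x)-Q(x)=\frac16\phi'''(y)(x-x_0)^2(x-x_1)$ for some $y\in[0,x_1]$.

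Write $\|\mu\|_2^2=(1+3z^2)/4$ with $0\le z\le1$. The endpoints are the two equality cases, so assume $0<z<1$. Put $x_0=(1-z)/4$ and $x_1=(1+3z)/4$. The vector $(x_1,x_0,x_0,x_0)$ has the same sum and the same sum of squares as~$\mu$. The four numbers $\mu(b)-\frac14$ sum to zero, and their squares sum to $3z^2/4$. By Cauchy--Schwarz each square is at most $\frac34\cdot\frac{3z^2}4$, so $\mu(b)\le x_1$ for every~$b$.

Take $\phi(x)=(x^2+\omega)^s$ with $\omega=\frac9{16}(1-z^2)$, so that $\phi(\mu(b))=v_\mu(b)^s$. For $x\ge0$,
\[
  \phi'''(x)=12s(s-1)x(x^2+\omega)^{s-2}+8s(s-1)(s-2)x^3(x^2+\omega)^{s-3}\ge0 .
\]
Therefore
\[
  \sum_b\phi(\mu(b))\le\sum_bQ(\mu(b))=Q(x_1)+3Q(x_0)=\phi(x_1)+3\phi(x_0).
\]
Now $x_1^2+\omega=\frac58(1+\frac{3z}5)$, $x_0^2+\omega=\frac58(1-z)(1+\frac{4z}5)$, and $(5/8)^s=\frac14$. So it remains to prove
\begin{equation}\label{eq:z}
  \bigl(1+\tfrac{3z}5\bigr)^s+3\bigl[(1-z)(1+\tfrac{4z}5)\bigr]^s\le4 .
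\end{equation}
The first term has nonnegative third derivative in $z$ and equals $4$ at $z=1$. The interpolation fact, with nodes $0$ and~$1$, gives
\begin{equation}\label{eq:z1}
  \bigl(1+\tfrac{3z}5\bigr)^s\le1+\tfrac{3s}5z+3\bigl(1-\tfrac s5\bigr)z^2 .
\end{equation}
For the second term, expanding shows that $(1-z)(1+\frac{4z}5)^2\le1+\frac{3z}5$ and $(1-z)(1+\frac{4z}5)\le1-\frac z5$. Also $(1-\frac z5)^{s-2}\le1-\frac{(s-2)z}5$, since $0<s-2<1$. Hence
\begin{align}
  \bigl[(1-z)(1+\tfrac{4z}5)\bigr]^s
  &\le(1-z)\bigl(1+\tfrac{3z}5\bigr)\bigl(1-\tfrac{(s-2)z}5\bigr)\notag\\
  &\le(1-z)\bigl(1+(1-\tfrac s5)z\bigr)=1-\tfrac s5z-\bigl(1-\tfrac s5\bigr)z^2.\label{eq:z2}
\end{align}
Adding \eqref{eq:z1} to three times \eqref{eq:z2} gives \eqref{eq:z}.
\end{proof}

\subsection{Many qubits}

Let $\Omega\subseteq\Sigma^n$. The prefixes of its strings form a tree, whose root is the empty string and whose leaves are the elements of~$\Omega$.

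\begin{definition}
A \emph{tuning} assigns a guess $\pi_\beta$ to each internal node $\beta$ of the tree. It defines functions $g_\beta(A,R)$ as follows. At the root the function is~$1$, and for $\beta$ of length $j$,
\[
  g_{\beta b}(A,R)=g_\beta(A,R)\cdot g_b^{\pi_\beta}(A_{j+1},R_{j+1}).
\]
For a fixed tuning and a random probe, put
\[
  G_\beta=\max|g_\beta|,\qquad V_\beta=\E[g_\beta(\bA,\bR)^2],\qquad W_\beta(c)=\E\bigl[g_\beta(\bA,\bR)^2\,\ind[\bC_{j+1}=c]\bigr],
\]
the last for internal nodes only. Let $\mu_\beta$ be the distribution $W_\beta/V_\beta$, or the uniform distribution if $V_\beta=0$.
\end{definition}

Given $\bC$, the factors of $g_\beta(\bA,\bR)$ are independent. So Lemma~\ref{lem:one}(i) shows that every tuning is unbiased:
\begin{equation}\label{eq:unbiased}
  \E[g_B(\bA,\bR)]=p(B)\qquad\text{for all }B\in\Omega .
\end{equation}
Since $\bA_{j+1}$ is independent of $(\bC,\bA_1,\dots,\bA_j)$, we also have
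\begin{equation}\label{eq:rec}
  V_{\beta b}=V_\beta\cdot M_b(\mu_\beta,\pi_\beta),\qquad W_\beta(c)=\E\bigl[g_\beta(\bA,\bR)^2\,h_c(\bA_{j+1},\bR_{j+1})\bigr].
\end{equation}
The second identity lets the learner estimate $\mu_\beta$ from data.

\begin{observation}\label{obs:ideal}
The distribution $\mu_\beta$ depends only on $p$ and on the guesses above~$\beta$. We may therefore set $\pi_\beta=\mu_\beta$ at every node, working down from the root. For this tuning, Lemmas~\ref{lem:one}(iii) and~\ref{lem:key} give $\sum_bV_{\beta b}^s\le V_\beta^s$, and hence $\sum_{B\in\Omega}V_B^s\le1$.
\end{observation}

\section{Population Recovery in $\ell_{q_*}$}\label{sec:pop}

We now prove Theorem~\ref{thm:mult} for Pauli channels. Assume $\eps\le\frac12$ and $1-p(0^n)\le\eta$. We first describe one \emph{run}, which reaches error $7\eps\eta$ with probability at least~$0.95$. Its parameters are
\[
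  \tau=\eps^{2/\kappa},\qquad\theta=\sqrt\eps,\qquad N=25/\tau^2,\qquad m=\Bigl\lceil\frac K{\eps^2\eta}\Bigr\rceil,
\]
where $K$ is a sufficiently large absolute constant. Since $2/\kappa=q_*/(q_*-1)=1.2041\ldots$, we have
\begin{equation}\label{eq:params}
  \tau^{q_*-1}=\eps^{q_*},\qquad\tau\le\theta^2,\qquad m\eta\theta^3\ge K\eps^{-1/2},\qquad m\eta\tau^2/\theta\ge K\eps^{-0.09}.
\end{equation}

\paragraph{Plan of a run.}
A run uses four independent batches of $m$ probes. The first two use the strings $1^n$ and $3^n$, and produce a list $\Omega$ containing every error of rate at least $\tau\eta$. The third and fourth consist of random probes. The third is used to imitate the tuning of Observation~\ref{obs:ideal} until the second moments fall to about $\theta\eta$. The fourth is used to average the resulting estimators.

\subsection{A list of candidates}

For $a\in\{1,3\}$, let $S_a$ consist of the zero string and the $\lfloor4/\tau\rfloor$ most frequent nonzero readouts of the probes with~$a^n$. (If fewer were seen, keep them all.) Define
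\[
  \Omega=\{B\in\Sigma^n:\ 1^n\star B\in S_1\text{ and }3^n\star B\in S_3\}.
\]
The pair $(1^n\star B,3^n\star B)$ determines $B$, so $|\Omega|\le N$. Also $0^n\in\Omega$.

\begin{lemma}\label{lem:list}
With probability at least $0.99$, the list $\Omega$ contains every $B$ with $p(B)\ge\tau\eta$.
\end{lemma}

\begin{proof}
Fix $a$. The nonzero readouts have total probability at most $\eta$, so at most $1/\tau$ of them have probability at least $\tau\eta$. By Chernoff bounds, except with probability $\tau^{-1}e^{-m\tau\eta/8}+e^{-m\eta/3}$, each of these occurs at least $m\tau\eta/2$ times and at most $2m\eta$ probes have nonzero readout. In that case at most $4/\tau$ nonzero readouts occur $m\tau\eta/2$ times or more, so all of them are in~$S_a$.

Since $m\tau\eta\ge K\eps^{-3/4}$, the failure probability is at most $0.005$ for large~$K$. Finally, if $p(B)\ge\tau\eta$, then the readout $a^n\star B$ has probability at least $\tau\eta$.
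\end{proof}

\subsection{Learning the tuning}

Fix $\Omega$ and its tree. The \emph{spine} is the path from the root to $0^n$. A \emph{fork} is a node with at least two children; there are fewer than $N$ forks. Set
\[
  L=\lceil20\ln(3/\theta)\rceil+2,\qquad\xi=\frac1{100L},\qquad\zeta=\frac\xi{50}.
\]
Let $\Gamma$ be the set of distributions on $\Sigma$ whose entries are multiples of $1/(4\lceil1/\zeta\rceil)$. It has size $O(L^3)$ and contains the uniform distribution and the point masses. Every distribution on $\Sigma$ is within $\ell_2$ distance $\zeta$ of~$\Gamma$.

The algorithm visits the internal nodes from the root downward. At a node $\beta$ of length $j$ it applies the first rule that fits.
\begin{enumerate}
\item If $\beta$ is on the spine, set $\pi_\beta=e_0$.
\item If $\beta$ is not a fork, or has a frozen ancestor, let $\pi_\beta$ be uniform.
\item For each $c\in\Sigma$, let $\wh W(c)$ be the mean of $g_\beta(A,R)^2h_c(A_{j+1},R_{j+1})$ over the third batch. Put $\wh V=\sum_c\wh W(c)$. If $\wh V<\theta\eta$, call $\beta$ \emph{frozen} and let $\pi_\beta$ be uniform.
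\item Let $\wh\mu$ be a point of $\Gamma$ nearest to $\wh W/\wh V$ in $\ell_2$. If $\wh\mu(d)\ge\frac78$ for some $d$, call $\beta$ \emph{lopsided} and set $\pi_\beta=e_d$. Otherwise call $\beta$ \emph{balanced} and set $\pi_\beta=\wh\mu$.
\end{enumerate}
Below, $V_\beta$, $W_\beta$ and $\mu_\beta$ refer to a fresh random probe, with this tuning held fixed.

\begin{proposition}\label{prop:tune}
With probability at least $0.99$, every $B\in\Omega\setminus\{0^n\}$ has $G_B\le7/\theta$, and
\[
  \sum_{\substack{B\in\Omega\setminus\{0^n\}\\ V_B>2\theta\eta}}V_B^s\le(10\eta)^s .
\]
\end{proposition}

The third batch is reused at every node, so we need its averages to be accurate for all functions that the algorithm might construct. Let $\beta$ be a fork of length~$j$, and let $g=\prod_{i\le j}g^{\pi_i}_{\beta_i}(A_i,R_i)$ with all $\pi_i\in\Gamma$. Call the pair $(\beta,g)$ \emph{admissible} if:
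\begin{itemize}
\item $\max|g|\le7/\theta$;
\item at most $L$ of the factors are nonstandard;
\item the $i$th factor is standard whenever $\beta_1\cdots\beta_{i-1}$ is not a fork.
\end{itemize}
The set of admissible pairs does not depend on the third batch.

\begin{lemma}\label{lem:unif}
With probability at least $0.99$, for all admissible $(\beta,g)$ and all $c\in\Sigma$, the third-batch mean of $g^2\cdot h_c(A_{j+1},R_{j+1})$ is within $\zeta\max\{\E[g^2],\theta\eta\}$ of its expectation.
\end{lemma}

\begin{proof}
There are at most $N(1+N|\Gamma|)^L=\exp(O(L^2))$ admissible pairs. Fix one, fix $c$, and put $V'=\max\{\E[g^2],\theta\eta\}$. The variable $g^2h_c$ is bounded in absolute value by $49/\theta^2$ and has second moment at most $49V'/\theta^2$. By \eqref{eq:bern} and \eqref{eq:params}, a deviation above $\zeta V'$ has probability at most
\[
  2\exp\bigl(-m\zeta^2V'\theta^2/147\bigr)\le2\exp\bigl(-K\zeta^2\eps^{-1/2}/147\bigr).
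\]
Both $L$ and $1/\zeta$ are $O(\log(1/\eps))$, and $\eps^{1/2}\log^4(1/\eps)$ is bounded. So a union bound succeeds when $K$ is a large enough constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tune}]
Assume the event of Lemma~\ref{lem:unif}.

\emph{Leaving the spine.} An \emph{exit} is a node $0^jb$ with $b\ne0$. Its parent is a fork, because $0^n\in\Omega$. By Lemma~\ref{lem:one}(ii) and~(iv), $G_{0^jb}\le\frac32$ and
\[
  V_{0^jb}=\tfrac32\E\bigl[2^{-|\bC_1\cdots\bC_j|}\,\ind[\bC_{j+1}\ne0]\bigr]\le\tfrac32\eta .
\]
For every $C$ we have $\sum_j2^{-|C_1\cdots C_j|}\ind[C_{j+1}\ne0]\le2\cdot\ind[C\ne0^n]$. Summing over $j$ and the three values of $b$ gives
\begin{equation}\label{eq:exits}
  \sum_{\text{exits }\beta}V_\beta\le9\eta .
\end{equation}

\emph{The invariant.} Call an edge $\beta\to\beta b$ \emph{costly} if $\beta$ is balanced, or if $\beta$ is lopsided and $\pi_\beta\ne e_b$. Let $\cost(\beta)$ be the number of costly edges between the root and~$\beta$. We show by induction on depth that every node $\beta$ off the spine satisfies
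\begin{gather}
  \cost(\beta)\le L-1,\qquad G_\beta\le7/\theta,\label{eq:I}\\
  V_\beta\le\tfrac32\eta\,(0.95)^{\cost(\beta)},\qquad G_\beta V_\beta\le\tfrac94\eta\,(1+2\xi)^{\cost(\beta)}.\label{eq:II}
\end{gather}
These bounds hold at exits. Below an exit, an edge that is not costly carries a standard factor. Such a factor is bounded by $1$, so it increases neither $G$ nor~$V$. It remains to treat costly edges.

\emph{Accuracy at a fork.} Suppose $\beta$ satisfies \eqref{eq:I} and \eqref{eq:II}, and rule~3 is reached at~$\beta$. The nonstandard factors of $g_\beta$ come from the edge into an exit and from costly edges, so $(\beta,g_\beta)$ is admissible. With $V'=\max\{V_\beta,\theta\eta\}$, \eqref{eq:rec} and Lemma~\ref{lem:unif} give
\[
  |\wh W(c)-W_\beta(c)|\le\zeta V',\qquad|\wh V-V_\beta|\le4\zeta V'\le V'/2 .
\]
It follows that
\begin{equation}\label{eq:frozen}
  V_\beta\le2\theta\eta\ \text{ if $\beta$ is frozen},\qquad V_\beta\ge\theta\eta/2\ \text{ and }\ V'\le2\wh V\ \text{ if it is not}.
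\end{equation}
In the second case, for each $c$,
\[
  \Bigl|\frac{\wh W(c)}{\wh V}-\mu_\beta(c)\Bigr|=\frac{|\wh W(c)-W_\beta(c)+\mu_\beta(c)(V_\beta-\wh V)|}{\wh V}\le10\zeta .
\]
So $\wh W/\wh V$ is within $20\zeta$ of $\mu_\beta$ in $\ell_2$, and within $21\zeta$ of~$\wh\mu$. Hence $\|\wh\mu-\mu_\beta\|_2\le\xi$.

\emph{The multipliers.} Write $\pi=\pi_\beta$ and $M_b=M_b(\mu_\beta,\pi)$, so that $V_{\beta b}=V_\beta M_b$.

Suppose $\beta$ is lopsided, with $\pi=e_d$. Then $t=1-\mu_\beta(d)\le\frac18+\xi\le\frac17$. By Lemma~\ref{lem:one}(iv), $M_d=1-t/2$ and $M_b=3t/2\le\frac3{14}$ for $b\ne d$. Since $s\ge2$,
\begin{equation}\label{eq:lop}
  \|M\|_s^2\le\|M\|_2^2=1-t+7t^2\le1 .
\end{equation}

Suppose $\beta$ is balanced. By Lemma~\ref{lem:one}, $M_b\le v_{\mu_\beta}(b)+\xi^2\le\frac{1+\pi(b)}2+\xi$. As $\pi(b)<\frac78$, this is at most $0.95$. Moreover
\[
  M_b\cdot\max|g_b^\pi|\le\tfrac14(1+\pi(b))(3-\pi(b))+\tfrac32\xi\le1+2\xi .
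\]
Lemma~\ref{lem:key} and the triangle inequality give
\begin{equation}\label{eq:bal}
  \|M\|_s\le1+4^{1/s}\xi^2\le1+2\xi .
\end{equation}

\emph{Closing the induction.} In both cases a costly edge multiplies $G$ by at most $\frac32$, multiplies $V$ by at most $0.95$, and multiplies $GV$ by at most $1+2\xi$. So \eqref{eq:II} passes to the child.

For \eqref{eq:I}, combine \eqref{eq:II} at $\beta$ with $V_\beta\ge\theta\eta/2$. The first bound gives $(0.95)^{\cost(\beta)}\ge\theta/3$, so $\cost(\beta)\le20\ln(3/\theta)\le L-2$. The second, with $(1+2\xi)^L\le1.03$, gives $G_\beta\le4.64/\theta$. So the child has cost at most $L-1$ and $G_{\beta b}\le7/\theta$. This completes the induction and proves the bound on~$G_B$.

\emph{Summing over the tree.} Let $\bal(\beta)\le\cost(\beta)$ be the number of balanced proper ancestors of~$\beta$, and put $\Phi_\beta=V_\beta(1+2\xi)^{-\bal(\beta)}$. Let $\beta$ be an internal node off the spine that is not frozen and has no frozen ancestor. Then its children satisfy $\sum_b\Phi_{\beta b}^s\le\Phi_\beta^s$. This follows from \eqref{eq:lop} or \eqref{eq:bal} if $\beta$ is a fork. Otherwise $\beta$ has one child, reached by a standard factor.

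By \eqref{eq:exits}, the sum of $\Phi_B^s$ over leaves $B\neq0^n$ with no frozen ancestor is therefore at most $\sum_{\text{exits}}V_\beta^s\le(9\eta)^s$. Each of these leaves has $V_B\le1.03\,\Phi_B$. Every other leaf $B\ne0^n$ has $V_B\le2\theta\eta$ by \eqref{eq:frozen}, because all factors below a frozen node are standard.
\end{proof}

\subsection{Estimating the rates}

For $B\in\Omega$, let $\wt p(B)$ be the mean of $g_B$ over the fourth batch. The run returns the vector $w$ given by
\[
  w(0^n)=\wt p(0^n)_+,\qquad w(B)=(\wt p(B)-2\tau\eta)_+\ \text{ for }B\in\Omega\setminus\{0^n\},\qquad w(B)=0\ \text{ for }B\notin\Omega .
\]

\begin{proposition}\label{prop:run}
With probability at least $0.95$, we have $\|w-p\|_{q_*}\le7\eps\eta$, and $w$ has at most $2/\tau+1$ nonzero entries.
\end{proposition}

\begin{proof}
Fix the first three batches, and assume the conclusions of Lemma~\ref{lem:list} and Proposition~\ref{prop:tune}. Let $\bD_B=\wt p(B)-p(B)$, which has mean zero by \eqref{eq:unbiased}. For $B\ne0^n$ we have $|g_B-p(B)|\le14/\theta$. We consider three kinds of strings in~$\Omega$.

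First, $g_{0^n}=(-\frac12)^{|R|}$ equals $1$ whenever $\bC=0^n$, so its variance is at most $\frac94\eta$. By Chebyshev's inequality, $|\bD_{0^n}|\le\eps\eta$ with probability at least $0.99$.

Second, suppose $B\ne0^n$ and $V_B\le2\theta\eta$. By \eqref{eq:bern} and \eqref{eq:params},
\[
  \Pr[|\bD_B|>\tau\eta]\le2\exp\Bigl(-\frac{m\eta\tau^2}{4\theta+10\tau/\theta}\Bigr)\le2\exp\bigl(-K\eps^{-0.09}/14\bigr).
\]
There are at most $N=25\eps^{-4/\kappa}$ such strings. So with probability at least $0.99$, all of them have $|\bD_B|\le\tau\eta$.

Third, suppose $B\ne0^n$ and $V_B>2\theta\eta$. Then $(14/\theta)^2/(mV_B)\le98/(m\eta\theta^3)\le1$, and \eqref{eq:ros} gives $\E|\bD_B|^{q_*}\le2K_0(V_B/m)^s$. Summing over these strings with Proposition~\ref{prop:tune},
\[
  \sum_B\E|\bD_B|^{q_*}\le2K_0(10\eta/m)^s\le2K_0(10/K)^s(\eps\eta)^{q_*}.
\]
By Markov's inequality, $\sum_B|\bD_B|^{q_*}\le(\eps\eta)^{q_*}$ with probability at least $0.99$.

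Assume these three events, and let $F=\{B\in\Omega\setminus\{0^n\}:|\bD_B|>\tau\eta\}$. All of $F$ is of the third kind. Hence $\sum_{B\in F}|\bD_B|^{q_*}\le(\eps\eta)^{q_*}$ and $|F|\le(\eps/\tau)^{q_*}=1/\tau$. For $B\in F$ we have $|w(B)-p(B)|\le|\bD_B|+2\tau\eta\le3|\bD_B|$. So the error on $F$ has norm at most $3\eps\eta$.

Now let $B\notin F\cup\{0^n\}$. Either $B\notin\Omega$ and $p(B)<\tau\eta$, or $B\in\Omega$ and $|\bD_B|\le\tau\eta$. In both cases
\[
  (p(B)-3\tau\eta)_+\le w(B)\le(p(B)-\tau\eta)_+ .
\]
These strings have total mass at most $\eta$. So at most $1/\tau$ of them have $w(B)>0$, and
\[
  \sum_B|w(B)-p(B)|^{q_*}\le\sum_B(3\tau\eta)^{q_*-1}p(B)\le(3\eps\eta)^{q_*}.
\]
The three parts of the error add up to at most $7\eps\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult} for Pauli channels]
We amplify in the standard way. Make $O(\log(1/\delta))$ independent runs, and replace any output with more than $2/\tau+1$ nonzero entries by zero. With probability at least $1-\delta$, more than half of the outputs are within $7\eps\eta$ of $p$ in $\ell_{q_*}$. Select an output $w$ that is within $14\eps\eta$ of more than half of the outputs, or any output if there is none. On the good event such a $w$ exists, and the two majorities intersect, so $\|w-p\|_{q_*}\le21\eps\eta$.

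Return $\wh p=(w-t)_+$, where $t\ge0$ is the least number that makes the total mass at most~$1$. By the Karush--Kuhn--Tucker conditions, $\wh p$ minimizes $\sum_B|x(B)-w(B)|^{q_*}$ over nonnegative vectors $x$ of mass at most~$1$. Since $p$ is such a vector, $\|\wh p-p\|_{q_*}\le2\|w-p\|_{q_*}\le42\eps\eta$. Running the algorithm with $\eps/42$ in place of $\eps$ gives the stated error, sample complexity and list size. The running time is bounded next.
\end{proof}

\paragraph{Running time.}
We count arithmetic operations. The tree has $O(nN)$ nodes. The values of $g_{\beta b}$ on all probes are computed from those of $g_\beta$ in $O(m)$ operations, and rules 3 and~4 take $O(m+|\Gamma|)=O(m)$ more. So a run takes $O(mnN)=O(mn/\eps^{2.41})$ operations, which also covers building~$\Omega$. Comparing the outputs of two runs takes $O(n/\tau)$ operations. The total is linear in $n$ and polynomial in the number of probes.

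\section{Extensions: general channels, unknown noise strength, and other norms}\label{sec:ext}

\subsection{General channels}

We use the reduction of~\cite[\S6.1]{FO21}. The Pauli error rates of a channel $\Lambda$ are those of the Pauli channel $\rho\mapsto4^{-n}\sum_T\sigma_T\Lambda(\sigma_T\rho\sigma_T)\sigma_T$. To probe this channel with~$A$, draw $T\in\Sigma^n$ uniformly. Prepare qubit $j$ in the eigenstate of $\sigma_{A_j}$ with eigenvalue $(-1)^{A_j\star T_j}$. Apply $\Lambda$, measure as before, and add $A\star T$ to the readout modulo~$2$. This uses $\Lambda$ once, and completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:mult}.

\subsection{Unknown noise strength}\label{sec:unknown}

Let $\eta_p=1-p(0^n)$, and suppose we are given only a floor $\eta_0>0$. The procedure of~\cite[\S5.1]{FO21} makes $O(1/\eta_0)\log(1/\delta)$ random probes. Except with probability $\delta$, it either reports correctly that $\eta_p\le\eta_0$ or returns a number $\eta'$ within a factor $5$ of~$\eta_p$. In the second case, apply Theorem~\ref{thm:mult} with $\eta=\min\{1,5\eta'\}\in[\eta_p,25\eta_p]$ and accuracy $\eps/25$. This gives $\ell_{q_*}$ error $\eps\eta_p$ from $O(\frac1{\eps^2\eta_p})\log(1/\delta)$ further probes, with total failure probability at most~$2\delta$.

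\subsection{Other norms}

\begin{proof}[Proof of Corollary~\ref{cor:norms}]
Run Theorem~\ref{thm:main} with accuracy $\eps_0$. For (a) with $q\ge q_*$, take $\eps_0=\eps$. For $q<q_*$, put $t=2/\alpha(q)\in(0,1)$, which satisfies $\frac1q=(1-t)+\frac t{q_*}$. By H\"older's inequality,
\[
  \|\wh p-p\|_q\le\|\wh p-p\|_1^{1-t}\,\|\wh p-p\|_{q_*}^t\le2\eps_0^t .
\]
So it suffices to take $\eps_0=(\eps/2)^{\alpha(q)/2}$.

For (b), apply H\"older's inequality on the $k$ largest entries of $p$. Since $1-1/q_*=\kappa/2$,
\[
  \sum_B(p(B)-\wh p(B))_+\le k^{\kappa/2}\eps_0+\tail_k(p).
\]
Add the missing mass of $\wh p$ to $0^n$. This does not increase the left side, which now equals $\frac12\|\wh p-p\|_1$. Take $\eps_0=\eps/(2k^{\kappa/2})$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Theorem~\ref{thm:lower} follows from a bound for learning a whole channel on few qubits. The proof is an argument of Assouad type, in which the perturbation of a channel eigenvalue grows with its weight.

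\begin{proposition}\label{prop:lower}
Let $d\ge1$ and $0<\eps\le1/(100\sqrt d)$. Suppose that an algorithm making $m$ adaptive product experiments achieves $\|\wh p-p\|_1\le\eps$, with probability at least $0.9$, on every $d$-qubit Pauli channel. Then $m>10^{-8}(10^d-1)/\eps^2$.
\end{proposition}

\begin{proof}
Put $\gamma=10\eps$, and suppose to the contrary that $m\gamma^2/(10^d-1)\le10^{-6}$. For functions on $\Sigma^d$, the notation $\langle\cdot,\cdot\rangle$, $L^1$, $L^2$ refers to the uniform probability measure.

\emph{The channels.} For signs $x=(x_A)$ indexed by $A\in\Sigma^d\setminus\{0^d\}$, define
\[
  f_x=\sum_{A\ne0^d}x_A\gamma_A\chi_A,\qquad\gamma_A=\gamma\sqrt{\frac{3^{|A|}}{10^d-1}} .
\]
Since $\sum_{A\ne0^d}3^{|A|}=10^d-1$, we have $\|f_x\|_{L^2}^2=\sum_A\gamma_A^2=\gamma^2$. Call $x$ \emph{good} if $\max|f_x|\le\frac12$. By Hoeffding's inequality and $\gamma^2\le1/(100d)$, a uniformly random $\bx$ fails to be good with probability at most $2\cdot4^de^{-1/(8\gamma^2)}\le0.001$.

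Let $p_x=4^{-d}(1+f_x)$ if $x$ is good, and let $p_x$ be uniform otherwise. For good $x$ and $A\ne0^d$, the channel with rates $p_x$ maps $\sigma_A$ to $x_A\gamma_A\sigma_A$. Let $P_x$ be the law of the algorithm's transcript on $p_x$, including its random choices.

\emph{One experiment.} The input state and the POVM element for outcome $y$ can be written as
\[
  \bigotimes_j\tfrac12\Bigl(\sigma_0+\sum_{a=1}^3r_{j,a}\sigma_a\Bigr)\qquad\text{and}\qquad\nu_y\bigotimes_j\Bigl(\sigma_0+\sum_{a=1}^3u_{y,j,a}\sigma_a\Bigr).
\]
Here the vectors $r_j$ and $u_{y,j}$ have Euclidean norm at most~$1$, and $\nu_y\ge0$. Taking traces shows that $\sum_y\nu_y=1$. Put $z_y(A)=\prod_{j:A_j\ne0}r_{j,A_j}u_{y,j,A_j}$. For good $x$, outcome $y$ has probability
\[
  \nu_y\Bigl(1+\sum_{A\ne0^d}x_A\gamma_Az_y(A)\Bigr).
\]
This is at least $\nu_y/2$, because $p_x\ge\frac12\cdot4^{-d}$ pointwise and uniform rates give probability~$\nu_y$. For every nonempty set $S$ of qubits,
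\begin{equation}\label{eq:support}
  \sum_{A:\ \mathrm{supp}(A)=S}z_y(A)^2=\prod_{j\in S}\sum_{a=1}^3r_{j,a}^2u_{y,j,a}^2\le1 .
\end{equation}

\emph{The transcript reveals little.} Let $Z_x(A)$ be the expectation under $P_x$ of the sum of $\sum_y\nu_yz_y(A)^2$ over all $m$ experiments. Let $x^A$ be $x$ with the sign $x_A$ reversed, and suppose both are good. For one experiment, the $\chi^2$-divergence between their outcome laws is at most $8\gamma_A^2\sum_y\nu_yz_y(A)^2$. Relative entropy is at most $\chi^2$-divergence, so the chain rule and Pinsker's inequality give
\[
  \mathrm{KL}(P_x\|P_{x^A})\le8\gamma_A^2Z_x(A),\qquad\mathrm{TV}(P_x,P_{x^A})\le2\gamma_A\sqrt{Z_x(A)} .
\]
By \eqref{eq:support}, the average of $Z_x(A)$ over the $3^{|S|}$ strings with support $S$ is at most $m/3^{|S|}$. Use Jensen's inequality, and bound the distance by $1$ when $x$ or $x^A$ is not good. The average of $\E\mathrm{TV}(P_{\bx},P_{\bx^A})$ over these strings is then at most
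\[
  0.002+2\sqrt{m\gamma^2/(10^d-1)}\le0.004 .
\]
Let $\bar x_A$ and $\bar f$ be the conditional expectations of $\bx_A$ and $f_{\bx}$ given the transcript. The number $\E|\bar x_A|$ is the total variation distance between the laws of the transcript given $\bx_A=1$ and given $\bx_A=-1$. By convexity, $\E[\bar x_A^2]\le\E|\bar x_A|\le\E\mathrm{TV}(P_{\bx},P_{\bx^A})$. Since $\gamma_A$ depends only on the support of~$A$,
\begin{equation}\label{eq:post}
  \E\|\bar f\|_{L^2}^2=\sum_A\gamma_A^2\E[\bar x_A^2]\le0.004\,\gamma^2 .
\end{equation}

\emph{An accurate estimate reveals more.} Put $\wh f=4^d\wh p-1$ and $\psi=\mathrm{sign}(\wh f)$. The transcript determines $\psi$, so \eqref{eq:post} gives
\[
  \E\langle\psi,f_{\bx}\rangle=\E\langle\psi,\bar f\rangle\le0.07\,\gamma .
\]
With probability at least $0.899$, the vector $\bx$ is good and the algorithm succeeds. Then $\|\wh f-f_{\bx}\|_{L^1}\le\eps$, and so $\langle\psi,f_{\bx}\rangle\ge\|f_{\bx}\|_{L^1}-2\eps$. In every case $\langle\psi,f_{\bx}\rangle\ge-\|f_{\bx}\|_{L^1}\ge\|f_{\bx}\|_{L^1}-2\gamma$.

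For each $C$, the random sum $f_{\bx}(C)$ has second moment $\gamma^2$ and fourth moment at most $3\gamma^4$. By H\"older's inequality, $\E\|f_{\bx}\|_{L^1}\ge\gamma/\sqrt3$. Hence
\[
  \E\langle\psi,f_{\bx}\rangle\ge\bigl(1/\sqrt3-0.2-0.202\bigr)\gamma>0.17\,\gamma,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A channel on $d\le n$ qubits can be extended by the identity on the other qubits. A product experiment on the extension is a product experiment on the first $d$ qubits, since the other qubits only rescale each POVM element by a known number. Restricting $\wh p$ to strings supported on the first $d$ qubits does not increase its error. So Proposition~\ref{prop:lower} applies for every $d\le n$.

For (b), take $d=\lfloor\log_4k\rfloor$, so that $4^d\le k$ and $10^d\ge k^\kappa/10$.

For (a), write $q'=q/(q-1)$ and $\alpha=\alpha(q)=\kappa q'>2$. Let $d$ be the largest positive integer for which $\eps'=4^{d/q'}\eps$ is at most $1/(100\sqrt d)$. It exists when $\eps$ is small, and $d\le q'\log_4(1/\eps)\le n$. By maximality, $\eps'=\Omega(1/\sqrt{\log(1/\eps)})$. On $4^d$ coordinates, $\ell_q$ error $\eps$ implies $\ell_1$ error at most~$\eps'$. Since $10^d=(\eps'/\eps)^\alpha$, Proposition~\ref{prop:lower} gives
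\[
  m=\Omega\bigl(10^d/(\eps')^2\bigr)=\Omega\bigl(\eps^{-\alpha}(\eps')^{\alpha-2}\bigr)=\Omega\bigl(\eps^{-\alpha}(\log(1/\eps))^{1-\alpha/2}\bigr).\qedhere
\]
\end{proof}

\subsection{Final remarks}

For $q\ge q_*$ the sample complexity is now known up to a constant factor. For $1<q<q_*$ the exponent is known, but our bounds differ by a power of $\log(1/\eps)$; for $\ell_2$ the power is $\kappa-1\approx0.66$. The lower bounds assume one use of the channel per measurement.

The algorithm of~\cite{FO21} keeps some advantages when only $\ell_\infty$ accuracy is wanted. Its post-processing takes $O(mn/\eps)$ operations, compared with $O(mn/\eps^{2.41})$ for one of our runs. Its constants are small, and we have not tried to optimize ours. It also tolerates heralded measurement failures, whereas our analysis assumes ideal preparation and measurement. We do not know how the critical value $q_*$ changes with the failure rate.

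\end{document}
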